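\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{maintheorem}{Theorem 3.1}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\res}{\upharpoonright}

\begin{document}
\title{\bf Complexity deficits at every point of\\
$\Z^d$ (or $\Z^d_+$) subshifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every $\Z^d$ (or $\Z^d_+$) subshift has a point whose Kolmogorov
complexity on large cubes is the topological entropy times the volume, up
to an error $o(n^d)$. We show that for $d\ge2$ no choice of the point
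improves this error. For any prescribed deficit $o(n^d)$, there are a
subshift and a sequence of cubes such that every point has at least that
deficit on all of these cubes but at most one. For $\Z^d$, $d\ge2$, a
single shift of finite type does this with a deficit per site that
eventually exceeds every computable function decreasing to zero. In
dimension one such examples do not exist, although a weaker one exists for
$\Z$. It follows that $\Z_+$ is the only case in which every subshift has
positive Hausdorff measure in its own dimension.
\end{abstract}

\begin{flushleft}
{\bf Mathematics Subject Classification (2020).} 68Q30, 37B10, 37B51,
28A78.\\
\medskip
{\bf Keywords.} Brudno's theorem, Kolmogorov complexity, topological
entropy, shifts of finite type, rate of convergence, Hausdorff measure.
\end{flushleft}

\section{Introduction}

Brudno \cite{Br} identified the entropy of an ergodic shift with the
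Kolmogorov complexity per symbol of almost every sequence. Fuda and
Tonozaki \cite{FT} proved this for $\Z^d$ and $\Z^d_+$ subshifts, and
Alpeev \cite{Al} for computable amenable groups. Applied to a measure of
maximal entropy, their theorem contains a result of Simpson \cite{Si}:
every subshift $S$ has a point $\omega$ with
\begin{equation}\label{eq:brudno}
\K(\omega\res\Lambda_n)=h(S)|\Lambda_n|+o(|\Lambda_n|).
\end{equation}

There are two reasons to hope for a much better lower bound at a well
chosen point. For each single $n$, counting gives a point with
$\K(\omega\res\Lambda_n)\ge h(S)|\Lambda_n|$. For $\Z_+$ subshifts, an
argument of Furstenberg \cite[Proposition III.1]{Fu} gives one point that
satisfies this for all large $n$. In higher dimensions one might expect to
lose only a boundary term $O(n^{d-1})$.

Our aim is to show that one can lose almost the order of the volume, at
every point, as soon as two cubes from a suitable sequence are considered
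together. Our main result is as follows.

\begin{maintheorem}[Deficit at every point]
Let $d\ge2$.
\begin{enumerate}
\item Let $G=\Z^d$ or $\Z^d_+$. For every rate $\rho$ and every infinite
$\mathcal N\subset\N$, there are a subshift $S$ with $h(S)>0$ and
$n_1<n_2<\cdots$ in $\mathcal N$ such that, with $\gamma_k=\rho(n_k)$,
every $\omega\in S$ satisfies
\[
\K(\omega\res\Lambda_{n_k})\le(h(S)-\gamma_k)|\Lambda_{n_k}|
\quad\text{for all $k$ with at most one exception.}
\]
\item Let $G=\Z^d$. The same conclusion holds for a shift of finite type
$S$ with $h(S)>0$ and sequences $(n_k)$, $(\gamma_k)$ such that
$\gamma_k/\rho(n_k)\to\infty$ for every computable rate $\rho$.
\end{enumerate}
\end{maintheorem}

In this statement $\K$ is the prefix Kolmogorov complexity, $h(S)$ is the
topological entropy, and $\Lambda_n$ is the cube of all $x\in G$ with
$\max_i|x_i|<n$. A rate is a positive function tending to zero. A
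computable rate is also required to be nonincreasing.

Section 2 collects the definitions and the known results that we use.

Section 3 contains the proof of the main theorem. We place free bits on a
set of sites whose density varies slowly. The variation is arranged so
that a cube can hold its share of free bits only if its base point lies in
a thin strip of irrational slope, and these strips are then depleted.

Section 4 shows the limits of the phenomenon. The main theorem is false
for $d=1$, even with a bounded deficit. For $\Z$, however, every point can
still have any prescribed deficit $o(n)$ infinitely often. The cases
$\Z_+$, $\Z$ and $d\ge2$ therefore behave in three different ways. We also
show that the entropy in part (2) cannot be a computable number.

Section 5 applies these results to the Hausdorff measure of subshifts.

\section{Mathematical Preliminaries}

The material in this section is known. We write $\N=\{1,2,\dots\}$ and
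$\Z_+=\{0,1,\dots\}$. Logarithms are to base $2$, and $\|t\|$ is the
distance from $t$ to $\Z$. For $G=\Z^d$ or $\Z^d_+$, put
\[
\Lambda_n:=\{x\in G:|x_i|<n\text{ for all }i\}.
\]
The side of this cube is $L_n=2n-1$ in the first case and $L_n=n$ in the
second.

\subsection{Subshifts and entropy}

Let $\Sigma$ be a finite alphabet and $(\sigma^x\omega)_y=\omega_{x+y}$. A
\emph{subshift} is a nonempty closed set $S\subset\Sigma^G$ with
$\sigma^xS=S$ for all $x\in G$. We write $S\res F$ for its set of patterns
on $F$, and
\[
h(S):=\lim_{n\to\infty}\frac{\log|S\res\Lambda_n|}{|\Lambda_n|}.
\]
Restricting the points of a $\Z^d$ subshift to $\Z^d_+$ gives a $\Z^d_+$
subshift with the same entropy.

A $\Z^d$ subshift consists of the configurations that avoid all translates
of the members of some set $\mathcal F$ of finite patterns. It is
\emph{of finite type} if $\mathcal F$ can be taken finite, and
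\emph{effectively closed} if $\mathcal F$ can be taken computably
enumerable. A finite pattern avoiding $\mathcal F$ is \emph{locally
admissible}.

\begin{lemma}\label{lem:entropy}
\begin{enumerate}
\item $|S\res F|\ge2^{h(S)|F|}$ for every cube $F$.
\item The entropy of the intersection of a chain of subshifts is the
infimum of their entropies.
\item Let $N(F)$ be the number of patterns on a cube $F\subset\Z^d$ that
avoid $\mathcal F$. If $\mathcal F$ defines a subshift $S$, then
$|F|^{-1}\log N(F)\to h(S)$ as $|F|\to\infty$. If $\mathcal F$ defines the
empty set, then $N(F)=0$ for large $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), cover a large cube by translates of $F$. For (2), compactness
shows that for each $n$ some member of the chain has the same patterns on
$\Lambda_n$ as the intersection; apply (1) to that member. For (3), fix
$n$. By compactness there is $R$ such that the restriction to $\Lambda_n$
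of any locally admissible pattern on $\Lambda_{n+R}$ extends to a
configuration avoiding $\mathcal F$. Tile all of $F$ except a boundary
layer by translates of $\Lambda_n$.
\end{proof}

\begin{theorem}[Simulation theorem]\label{thm:sim}
Let $X$ be an effectively closed $\Z$ subshift. There are a $\Z^2$ shift
of finite type $\widehat X$ with $h(\widehat X)=0$ and a letter-to-letter
map sending $\widehat X$ onto
$\{(\xi(x_1))_{(x_1,x_2)\in\Z^2}:\xi\in X\}$.
\end{theorem}

\begin{proof}
See Aubrun and Sablik \cite{AS} and Durand, Romashchenko and Shen
\cite{DRS}, who improve a theorem of Hochman \cite{Ho}. For the vanishing
of the entropy, see the analysis of the Aubrun--Sablik construction in
\cite{BBDT}.
\end{proof}

Only part (2) of the main theorem, and its consequences, depend on
Theorem \ref{thm:sim}.

\subsection{Kolmogorov complexity}

As in \cite{FT}, $\K(s)$ for $s\in\Sigma^{\Lambda_n}$ is the prefix
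complexity of the word obtained by reading $s$ in a fixed computable
order. Up to an additive constant, it is at most the length of the code of
$s$ in any self-delimiting, computably decodable code. The complexity of a
pair of patterns is at most the sum of their complexities plus a constant.
We also have Kraft's inequality
\begin{equation}\label{eq:kraft}
\sum_{n\ge1}\ \sum_{s\in\Sigma^{\Lambda_n}}2^{-\K(s)}\le1 .
\end{equation}
See \cite{LV} for these facts.

\begin{definition}[Rate]
A \emph{rate} is a function $\rho:\N\to(0,\infty)$ with $\rho(n)\to0$. A
\emph{computable rate} is a rate that is nonincreasing, rational-valued
and computable.
\end{definition}

\section{Gap between entropy and Kolmogorov complexity}

Throughout this section $d\ge2$. We repeat the main result.

\begin{theorem}[Deficit at every point]\label{thm:main}
\begin{enumerate}
\item Let $G=\Z^d$ or $\Z^d_+$. For every rate $\rho$ and every infinite
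$\mathcal N\subset\N$, there are a subshift $S$ with $h(S)>0$ and
$n_1<n_2<\cdots$ in $\mathcal N$ such that, with $\gamma_k=\rho(n_k)$,
every $\omega\in S$ satisfies
\begin{equation}\label{eq:main}
\K(\omega\res\Lambda_{n_k})\le(h(S)-\gamma_k)|\Lambda_{n_k}|
\end{equation}
for all $k$ with at most one exception.
\item Let $G=\Z^d$. The same conclusion holds for a shift of finite type
$S$ with $h(S)>0$ and sequences $(n_k)$, $(\gamma_k)$ such that
$\gamma_k/\rho(n_k)\to\infty$ for every computable rate $\rho$.
\end{enumerate}
\end{theorem}

\begin{remark}
The exception cannot be removed. By Lemma \ref{lem:entropy}(1) and
\eqref{eq:kraft}, each $k$ is exceptional for some point. Some restriction
on $\rho$ in (2) is also necessary, because a point satisfying
\eqref{eq:brudno} does so at some rate.
\end{remark}

\begin{remark}
It is known that there is no universal rate in the ergodic theorem
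\cite{Kr} (see \cite{Ry} for $\Z^d$), nor for the redundancy of universal
codes \cite{Sh}. Those results concern typical points or expectations.
They hold already for $\Z_+$, where Theorem \ref{thm:main} fails. Our
proof borrows three devices. Placing free bits over a system of zero
entropy is the method of Hochman and Meyerovitch \cite{HM}. The product of
two increments in \eqref{eq:dehn} is modelled on the usual proof of Dehn's
theorem on squared rectangles \cite{De}. The parameters in part (2) form a
series of the kind introduced by Specker \cite{Sp}.
\end{remark}

We work with $\Z^d$ subshifts for both choices of $G$, keeping the cubes
$\Lambda_n$ of the given $G$. When $G=\Z^d_+$, we restrict to the orthant
at the end.

\subsection{Shears and masks}

Fix $\alpha:=\sqrt2-1$. A \emph{shear} is a function $\phi:\Z\to\Z$ with
\begin{equation}\label{eq:shear}
|\phi(t)-\phi(t')-\alpha(t-t')|\le1\qquad(t,t'\in\Z).
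\end{equation}
Its increments $\phi(t+1)-\phi(t)$ lie in $\{0,1\}$. Suppose that an
integer-valued function satisfies \eqref{eq:shear} on a finite interval.
The inequalities are strict because $\alpha$ is irrational. So the
function agrees there with the shear $\lfloor\alpha t+\beta\rfloor$, where
$\beta$ is the maximum of $\phi(t)-\alpha t$ on the interval.

Given a pair of shears $\phi=(\phi_1,\phi_2)$ and $x\in\Z^d$, we always
write
\[
y_1:=x_1+\phi_1(x_2),\qquad y_2:=x_2+\phi_2(x_1).
\]
The mean of a periodic sequence $a:\Z\to\{0,1\}$ is denoted by $\bar a$.

\begin{lemma}\label{lem:equi}
Let $a,b:\Z\to\{0,1\}$ be periodic. The average of $a(y_1)b(y_2)$ over
$(x_1,x_2)$ in a square tends to $\bar a\bar b$ as the side tends to
infinity, uniformly in $\phi$ and in the position of the square.
\end{lemma}

\begin{proof}
Let $M$ be a common period. The residue of $\lfloor\alpha t+\beta\rfloor$
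modulo $M$ records which interval $[i/M,(i+1)/M)$ contains the fractional
part of $(\alpha t+\beta)/M$. For $t=t_0+Mj$, the latter number is
$\alpha j$ plus a constant. By Weyl's theorem, the pairs $(t,\phi_i(t))$,
for $t$ in a long interval, are therefore asymptotically equidistributed
modulo $M$, uniformly in the interval and in $\phi_i$. Hence
$(x_1,\phi_2(x_1),x_2,\phi_1(x_2))$ is asymptotically equidistributed
modulo $M$, and so is $(y_1,y_2)$.
\end{proof}

\begin{definition}[Mask]
A \emph{mask} is a family $\m=(a_i,b_i)_{i=1}^5$ of periodic sequences
$\Z\to\{0,1\}$. Masks are ordered pointwise. Let $S(\m)$ be the set of all
$\omega\in(\{0,1\}^5)^{\Z^d}$ for which there is a pair of shears $\phi$
with
\begin{equation}\label{eq:mask}
\omega_x^i\le a_i(y_1)b_i(y_2)\qquad(x\in\Z^d,\ 1\le i\le5).
\end{equation}
We put
\[
h(\m):=\sum_{i=1}^5\bar a_i\bar b_i,\qquad
c_n(\m,\phi):=\sum_{x\in\Lambda_n}\sum_{i=1}^5a_i(y_1)b_i(y_2).
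\]
\end{definition}

Thus $c_n(\m,\phi)$ counts the free bits in $\Lambda_n$.

\begin{lemma}\label{lem:code}
$S(\m)$ is a subshift of entropy $h(\m)$. There is a constant $C$,
independent of $\m$, such that \eqref{eq:mask} implies
\[
\K(\omega\res\Lambda_n)\le c_n(\m,\phi)+Cn\qquad(n\in\N).
\]
\end{lemma}

\begin{proof}
Translating the argument of a shear, or adding an integer to it, gives a
shear. So $S(\m)$ is invariant. It is closed because $\phi_1(0)$ and
$\phi_2(0)$ matter only modulo a period of $\m$.

The positions of the free bits in $\Lambda_n$ are determined by $n$, the
increments of $\phi_1,\phi_2$ on $[-n,n]$, the values of the $a_i$ on
$\phi_1(0)+[-2n,2n]$, and the values of the $b_i$ on
$\phi_2(0)+[-2n,2n]$. These data take $O(n)$ bits, and the free bits can
be listed after them. This proves the inequality. It also shows that
$\log|S(\m)\res\Lambda_n|=\max_\phi c_n(\m,\phi)+O(n)$, so Lemma
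\ref{lem:equi} gives the entropy.
\end{proof}

We next thin out a sequence at a slowly varying rate. A \emph{profile} is
a continuous $1$-periodic function $\tau:\mathbb R\to[0,1]$. Let
$a:\Z\to\{0,1\}$ have least period $P$, and let $q,L\in\N$. Define
\begin{equation}\label{eq:thin}
a^\tau(y):=
\begin{cases}
a(y)&\text{if }(\lfloor y/P\rfloor\bmod q)<\lfloor q\tau(y/L)\rfloor,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
Then $a^\tau$ is periodic, $a^\tau\le a$, and $a^\tau(y)=0$ whenever
$\tau(y/L)=0$.

Let $Q:=[\kappa,\kappa+1]^2$, where $\kappa=-1/2$ for $G=\Z^d$ and
$\kappa=0$ for $G=\Z^d_+$. For real $t_1,t_2$ and $(s_1,s_2)\in Q$, we
write
\[
z_1:=t_1+s_1+\alpha s_2,\qquad z_2:=t_2+s_2+\alpha s_1 .
\]

\begin{lemma}\label{lem:thin}
Let $a,b:\Z\to\{0,1\}$ be periodic, let $\tau,\tau'$ be profiles, and let
$\epsilon>0$. For all large $q$, and then for all large $L$, the following
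hold.
\begin{enumerate}
\item The average of $a^\tau$ over any integer interval $[y,y')$ of length
at least $L/4$ is within $\epsilon$ of $\bar a$ times the average of
$\tau$ over $[y/L,y'/L]$. In particular
$|\overline{a^\tau}-\bar a\int_0^1\tau|\le\epsilon$.
\item If $L=L_n$, then for every pair of shears, with $t_j=\phi_j(0)/L$,
\[
\Bigl|\frac1{|\Lambda_n|}\sum_{x\in\Lambda_n}a^\tau(y_1)b^{\tau'}(y_2)
-\bar a\bar b\int_Q\tau(z_1)\tau'(z_2)\,ds\Bigr|\le\epsilon .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For a constant profile $j/q$, the sequence $a^{j/q}$ does not depend on
$L$ and has mean $\bar aj/q$. Fix $q$. Choose $\ell$ so that Lemma
\ref{lem:equi} holds with error at most $1/q$ on squares of side $\ell$,
for each of the finitely many pairs $(a^{j/q},b^{j'/q})$.

The summand in (2) depends only on $(x_1,x_2)$. Cut the range of
$(x_1,x_2)$ into squares of side $\ell$ and a remainder of relative size
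$O(\ell/L)$. For large $L$, uniform continuity shows that on each square
$\lfloor q\tau(y_1/L)\rfloor$ takes at most two values, which are
consecutive. So $a^\tau(y_1)$ lies between the two corresponding sequences
with constant profile. The same holds for $b^{\tau'}(y_2)$. The average
over the square is thus $\bar a\bar b\,\tau(y_1/L)\tau'(y_2/L)+O(1/q)$,
evaluated at any of its points. Since $y_j/L=z_j+O(1/L)$ at
$s=(x_1,x_2)/L$, summing gives a Riemann sum for the integral. This proves
(2). The proof of (1) is the same, with intervals of length $Pq$ in place
of squares.
\end{proof}

\subsection{Construction of the subshift}

The next lemma is the main step. It adds one scale, and forces each point
to be deficient either at that scale or at all earlier ones.

\begin{lemma}\label{lem:step}
Let $\m$ be a mask with $h(\m)\ge9/2$, let $1/\delta\ge100$ be an integer,
and let $n_0\in\N$. For all large $n$ there is a mask $\m'\le\m$ with
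$h(\m')\ge h(\m)-20\delta$ such that every pair of shears $\phi$ satisfies
at least one of the following:
\begin{enumerate}
\item[(a)] $c_n(\m',\phi)\le(h(\m')-\delta^{21})|\Lambda_n|$;
\item[(b)] $c_l(\m',\phi)\le4|\Lambda_l|$ for all $l\le n_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $D:=\delta^{-2}$, and let $u$ be $1$ minus the Fej\'er kernel:
\[
u(t):=1-\frac1D\Bigl(\frac{\sin\pi Dt}{\sin\pi t}\Bigr)^2
=-\sum_{0<|j|<D}\Bigl(1-\frac{|j|}D\Bigr)e^{2\pi ijt}.
\]
Since $|\sin\pi t|\ge2\|t\|$, we have $u(t)\ge3/4$ whenever
$\|t\|\ge\delta$. Let $U$ be the real trigonometric polynomial of mean
zero with
\[
U(t+(1+\alpha)\kappa+\alpha)-U(t+(1+\alpha)\kappa)=u(t).
\]
For $j\ne0$ we have $|e^{2\pi ij\alpha}-1|\ge4\|j\sqrt2\|\ge1/|j|$. So $U$
has fewer than $2D$ nonzero coefficients, each of modulus at most $D$.
Hence $|U|$, $|U'|$ and $|U''|$ are bounded by
$B:=80D^4=80\delta^{-8}$.

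Define three pairs of functions of mean zero:
\[
(V_1,W_1)=(\alpha U'',U),\quad
(V_2,W_2)=((1+\alpha^2)U',U'),\quad
(V_3,W_3)=(\alpha U,U'').
\]
Then
$\sum_iV_i(z_1)W_i(z_2)=\partial_{s_1}\partial_{s_2}[U(z_1)U(z_2)]$. The
integral of this over $Q$ is the alternating sum of $U(z_1)U(z_2)$ over
the four corners. Modulo $1$, increasing $s_1$ by $1$ fixes $z_1$ and adds
$\alpha$ to $z_2$, and symmetrically for $s_2$. Therefore
\begin{equation}\label{eq:dehn}
\int_Q\sum_{i=1}^3V_i(z_1)W_i(z_2)\,ds=u(t_1)u(t_2).
\end{equation}
Also, for every continuous $1$-periodic function $f$, integrating first in
$s_1$ or in $s_2$ gives
\begin{equation}\label{eq:kernel}
\int_Qf(z_1)\,ds=\int_Qf(z_2)\,ds=\int_0^1f .
\end{equation}

Put $p_i:=\bar a_i\bar b_i$. Since $h(\m)\ge9/2$, each $p_i$ lies in
$[1/2,1]$. For $i\le3$, let
\[
\tau_i:=1-\delta+\frac{\delta}{4Bp_i}V_i,\qquad
\tau_i':=1-\delta-\frac\delta BW_i .
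\]
These functions take values in $[1-2\delta,1]$. Choose a profile $\chi$
that vanishes for $\|t\|\le2\delta$ and equals $1$ for $\|t\|\ge3\delta$.
Put $(\tau_4,\tau_4'):=(\chi,1)$ and $(\tau_5,\tau_5'):=(1,\chi)$. By
\eqref{eq:dehn} and \eqref{eq:kernel},
\begin{equation}\label{eq:window}
\sum_{i=1}^5p_i\int_Q\tau_i(z_1)\tau_i'(z_2)\,ds
=H-\frac{\delta^2}{4B^2}u(t_1)u(t_2),
\end{equation}
where
\[
H:=\sum_{i=1}^5p_i\int_0^1\tau_i\int_0^1\tau_i'
\ge h(\m)-3\cdot2\delta-2\cdot6\delta .
\]

Let $\m':=(a_i^{\tau_i},b_i^{\tau_i'})_{i=1}^5$ with $L=L_n$. Take $q$,
and then $n$, so large that Lemma \ref{lem:thin} applies to all these
sequences with $\epsilon=\delta^{21}/15$. Then $|h(\m')-H|\le10\epsilon$,
which gives $h(\m')\ge h(\m)-20\delta$. Moreover
$c_n(\m',\phi)/|\Lambda_n|$ is within $5\epsilon$ of \eqref{eq:window},
with $t_j=\phi_j(0)/L$.

Suppose that $\|t_1\|\ge\delta$ and $\|t_2\|\ge\delta$. Then
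\[
\frac{\delta^2}{4B^2}u(t_1)u(t_2)\ge\frac{\delta^2}{8B^2}
=\frac{\delta^{18}}{51200}\ge2\delta^{21},
\]
and (a) follows.

Suppose that $\|t_1\|<\delta$. For $x\in\Lambda_{n_0}$ we have
$|y_1-\phi_1(0)|\le2n_0$. If $L\ge2n_0/\delta$, then $\chi(y_1/L)=0$ on
$\Lambda_{n_0}$. So the fourth bit is nowhere free in $\Lambda_{n_0}$, and
(b) holds. If $\|t_2\|<\delta$, the same applies to the fifth bit.
\end{proof}

We now iterate. Put $\varepsilon_i:=100^{-22^i}$, so that
$\varepsilon_{i+1}=\varepsilon_i^{22}$. Let $\iota:\N\to\N$ be injective,
and put $\delta_k:=\varepsilon_{\iota(k)}$. Start with $n_0=1$ and the
mask $\m_0$ whose entries are all $1$. Lemma \ref{lem:step}, applied to
$\m_{k-1}$, $\delta_k$ and $n_{k-1}$, gives $n_k>n_{k-1}$ and
$\m_k\le\m_{k-1}$. Its hypothesis persists because
$20\sum_k\delta_k<1/2$. Define
\[
S_\infty:=\bigcap_kS(\m_k),\qquad h:=h(S_\infty).
\]
Lemmas \ref{lem:entropy}(2) and \ref{lem:code} give
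$h=\lim_kh(\m_k)\ge9/2$. Call $k$ \emph{dominant} if $\iota(j)>\iota(k)$
for all $j>k$.

\begin{lemma}\label{lem:iterate}
For every $\omega\in S_\infty$, the inequality
\begin{equation}\label{eq:iterate}
\K(\omega\res\Lambda_{n_k})
\le\bigl(h-\tfrac12\delta_k^{21}\bigr)|\Lambda_{n_k}|+Cn_k
\end{equation}
fails for at most one dominant $k$.
\end{lemma}

\begin{proof}
If $k$ is dominant, then
\[
h(\m_k)-h\le20\sum_{j>k}\delta_j\le40\delta_k^{22}
\le\tfrac12\delta_k^{21}.
\]
Suppose that \eqref{eq:iterate} fails at a dominant $k$. Choose shears
$\phi$ witnessing $\omega\in S(\m_k)$. Alternative (a) at stage $k$ would
give \eqref{eq:iterate} by Lemma \ref{lem:code}. So (b) holds, and
\[
\K(\omega\res\Lambda_{n_j})\le4|\Lambda_{n_j}|+Cn_j\qquad(j<k).
\]
Since $h\ge9/2$, this implies \eqref{eq:iterate} at every $j<k$. Hence
there cannot be two failures at dominant indices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
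Take $\iota(k)=k$, so that every $k$ is dominant. Lemma \ref{lem:step}
allows every large $n$. We may therefore choose $n_k\in\mathcal N$ with
$\rho(n_k)+Cn_k/|\Lambda_{n_k}|\le\delta_k^{21}/2$. By Lemma
\ref{lem:iterate}, $S_\infty$, or its restriction to $\Z^d_+$, has the
required property.
\end{proof}

\subsection{Passage to finite type}

Let $G=\Z^d$. Local rules need auxiliary symbols, whose complexity could
hide the deficit. We avoid this by letting large values of $\delta_k$
occur later than any algorithm can predict.

\begin{lemma}\label{lem:late}
There is a computable injection $\iota:\N\to\N$ such that
$k(i):=\max\{k:\iota(k)\le i\}$, which is defined for large $i$, is
eventually at least $g(i)$ for every computable $g:\N\to\N$.
\end{lemma}

\begin{proof}
Let $\psi_1,\psi_2,\dots$ be the partial computable functions. At step
$k$, consider the numbers $2^j3^l$ not used before such that $j,l\le k$
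and $\psi_j(l)$ halts within $k$ steps with value at most $k$. Let
$\iota(k)$ be the least of them, or $5^k$ if there is none. Whenever
$\psi_j(l)$ is defined, $2^j3^l$ is used at some step $k\ge\psi_j(l)$.

We may assume that $g$ is nondecreasing. Choose $j$ with
$\psi_j(l)=g(9^l)$ for all $l$. For large $i$, let $l$ be maximal with
$2^j3^l\le i$. Then $i<2^j3^{l+1}\le9^l$, so $k(i)\ge g(9^l)\ge g(i)$.
\end{proof}

Fix this $\iota$, and let $\mathcal I$ be the infinite set of values
$k(i)$. Every member of $\mathcal I$ is dominant, and
$\delta_{k(i)}\ge\varepsilon_i$. For a computable rate $\rho$, the
function $g(i)=\min\{n:\rho(n)\le\varepsilon_i^{22}\}$ is computable. For
large $i$ we have $n_{k(i)}\ge k(i)\ge g(i)$. Thus
\begin{equation}\label{eq:beat}
\rho(n_k)\le\delta_k^{22}\qquad\text{for all large }k\in\mathcal I.
\end{equation}

We may take $(n_k,\m_k)$ computable in $k$. Indeed, the conclusion of
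Lemma \ref{lem:step} is a decidable property of $(n,\m')$ with $n>n_0$. It
involves only the restrictions of the shears to $[-n,n]$, with $\phi_j(0)$
taken modulo a period, and these can be listed by the observation after
\eqref{eq:shear}. So an exhaustive search finds a suitable pair.

\begin{lemma}\label{lem:sft}
If $(\m_k)$ is computable, there are a $\Z^d$ shift of finite type $Y$
with $h(Y)=0$ and a shift of finite type $S\subset Y\times S_\infty$ that
projects onto $S_\infty$.
\end{lemma}

\begin{proof}
Let $X_0\subset\{0,1\}^\Z$ be the set of increment sequences of shears.
Let $X_1$ be the set of $\xi\in(\{0,1\}^5)^\Z$ that, for every $k$, lie
pointwise below a translate of the part $(a_1,\dots,a_5)$ of $\m_k$.
Define $X_2$ in the same way from $(b_1,\dots,b_5)$. These subshifts are
effectively closed. For $X_0$, forbid the words that violate
\eqref{eq:shear}. For $X_1$ and $X_2$, forbid at stage $k$ the words that
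lie below none of the finitely many translates. Let
$\widehat X_0,\widehat X_1,\widehat X_2$ be given by Theorem
\ref{thm:sim}.

Let $Y_1$ consist of the following pairs $(\zeta,\eta)$ of configurations
on $\Z^2$. First, $\zeta$ is the transpose of a point of $\widehat X_0$.
It displays at $x$ the increment $\phi_1(x_2+1)-\phi_1(x_2)$ of a shear,
which we normalize by $\phi_1(0)=0$. Second,
\[
\eta_x=\widehat\xi_{(x_1+\phi_1(x_2),\,x_2)}
\qquad\text{for some }\widehat\xi\in\widehat X_1 .
\]
The map $x\mapsto(x_1+\phi_1(x_2),x_2)$ is a bijection of $\Z^2$. Each
$w\times w$ block of $\widehat\xi$ is read from a $2w\times w$ block of
$\eta$, in a way determined by the increments displayed in that block. So
$Y_1$ is a shift of finite type. An $L\times L$ pattern of $Y_1$ is
determined by an $L\times L$ pattern of $\widehat X_0$ and a $2L\times L$
pattern of $\widehat X_1$. So $h(Y_1)=0$.

Define $Y_2$ in the same way from $\widehat X_2$, with the two coordinates
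exchanged. Let $Y$ be $Y_1\times Y_2$, extended to be constant in the
remaining $d-2$ directions. A point $\upsilon\in Y$ displays at $x$ the
letters $\xi(y_1)$ and $\xi'(y_2)$, for some $\xi\in X_1$, $\xi'\in X_2$
and normalized shears. All such choices occur. Let $S$ be the set of pairs
$(\upsilon,\omega)$ with $\upsilon\in Y$, $\omega\in(\{0,1\}^5)^{\Z^d}$
and
\begin{equation}\label{eq:local}
\omega_x^i\le\xi_i(y_1)\xi_i'(y_2)\qquad(x\in\Z^d,\ 1\le i\le5).
\end{equation}
This is a condition on single sites, so $S$ is of finite type.

If $(\upsilon,\omega)\in S$, then $\omega\in S(\m_k)$ for each $k$,
because translations of the two parts of $\m_k$ can be absorbed into
$\phi_1(0)$ and $\phi_2(0)$. Conversely, let $\omega\in S_\infty$. For
each $k$, \eqref{eq:local} holds with normalized shears and with
$\xi,\xi'$ equal to translates of the two parts of $\m_k$. Pass to a
subsequence along which these data converge. The masks decrease, so the
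limits of $\xi$ and $\xi'$ lie in $X_1$ and $X_2$. Thus $\omega$ lifts to
$S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
Take $Y$ and $S$ from Lemma \ref{lem:sft}. Then $h\le h(S)\le h+h(Y)$, so
$h(S)=h$. Let $N_n$ be the number of locally admissible patterns of $Y$ on
$\Lambda_n$. These patterns can be listed effectively, so
$\K(\upsilon\res\Lambda_n)\le\log N_n+O(\log(n+1))$ for $\upsilon\in Y$.
For $l\le n$, the cube $\Lambda_n$ is a union of at most
$2^d|\Lambda_n|/|\Lambda_l|$ translates of $\Lambda_l$. Hence, for a
suitable integer $C'\ge1$ and all $(\upsilon,\omega)\in S$,
\[
\K((\upsilon,\omega)\res\Lambda_n)+Cn
\le\K(\omega\res\Lambda_n)+\rho_0(n)|\Lambda_n|,
\]
where
\[
\rho_0(n):=\frac{C'}n
+2^d\min_{l\le n}\frac{\lceil\log N_l\rceil}{|\Lambda_l|}.
\]
By Lemma \ref{lem:entropy}(3), $\rho_0$ is a computable rate. By
\eqref{eq:beat}, after removing finitely many elements of $\mathcal I$ we
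have $\rho_0(n_k)\le\delta_k^{21}/4$ on $\mathcal I$. Lemma
\ref{lem:iterate} now gives \eqref{eq:main} for every point of $S$, with
$\gamma_k=\delta_k^{21}/4$, at all $k\in\mathcal I$ but at most one. For
any computable rate $\rho$, \eqref{eq:beat} gives
$\gamma_k/\rho(n_k)\ge1/(4\delta_k)\to\infty$ along $\mathcal I$.
Renumbering $\mathcal I$ finishes the proof.
\end{proof}

\begin{example}[A measure of maximal entropy]
Let $S$ be this shift of finite type, and let $\mu$ be an ergodic measure
of maximal entropy. By \cite{FT}, the complexity per site converges to
$h(S)$ almost everywhere. Nevertheless every $\omega\in S$ satisfies
\[
\K(\omega\res\Lambda_{n_k})
\le h(S)|\Lambda_{n_k}|-\frac{n_k^d}{\log\log n_k}
\]
for all large $k$.
\end{example}

\section{Limits of the main theorem}

\subsection{Dimension one}

\begin{theorem}\label{thm:one}
\begin{enumerate}
\item Every $\Z_+$ subshift $S$ has a point $\omega$ with
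$\K(\omega\res\Lambda_n)-h(S)|\Lambda_n|\to+\infty$.
\item For every $\Z$ subshift $S$ and every infinite
$\mathcal N\subset\N$, there is $\omega\in S$ with
\[
\limsup_{n\in\mathcal N}
\bigl(\K(\omega\res\Lambda_n)-h(S)|\Lambda_n|\bigr)=+\infty .
\]
\item For every rate $\rho$, there are a subshift $S\subset\{0,1\}^\Z$
with $h(S)>0$ and $n_1<n_2<\cdots$ with the following property. For every
$\omega\in S$ and every $k$, at least one $n\in\{n_k,4n_k\}$ satisfies
$\K(\omega\res\Lambda_n)\le(h(S)-\rho(n))|\Lambda_n|$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (1) is a reformulation of Furstenberg's argument \cite{Fu} (see also
\cite[Theorem 4.1]{Si}), and is included for comparison. Part (2)
resembles the theorem of Cuny and Derriennic \cite{CD} that bilateral
ergodic averages oscillate around their limit. That theorem concerns
almost every point and the full sequence of scales, whereas here
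$\mathcal N$ is arbitrary.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:one}(1)]
Write $h=h(S)$. If the cylinders of a set $W$ of nonempty words cover $S$,
then
\begin{equation}\label{eq:furst}
\sum_{w\in W}2^{-h|w|}\ge1 .
\end{equation}
To see this, take $W$ finite by compactness, with longest word of length
$l$. If \eqref{eq:furst} fails, then $\lambda:=\sum_w2^{-s|w|}<1$ for some
$0<s<h$. Every word of $S$ of length $n$ is a prefix of a concatenation of
words of $W$ of total length less than $n+l$. So
$|S\res\Lambda_n|\le2^{s(n+l)}\sum_J\lambda^J$, a contradiction.

For $c\in\N$, let $W_c$ be the set of words $w$ with $|w|\ge l_c$ and
$\K(w)\le h|w|+c$. By \eqref{eq:kraft}, we can take $l_c$ so large that
$\sum_{w\in W_c}2^{-h|w|}\le2^{-c-1}$. By \eqref{eq:furst}, some point of
$S$ has no prefix in $\bigcup_cW_c$. This point is as required.
\end{proof}

A subshift is \emph{entropy-minimal} \cite{CS} if all its proper subshifts
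have smaller entropy.

\begin{lemma}\label{lem:centre}
Let $S$ be an entropy-minimal $\Z$ subshift with $h=h(S)>0$, and let
$v\in S\res\Lambda_l$. There is $c_v>0$ such that, for every $n\ge l$, at
least $c_v2^{h|\Lambda_n|}$ patterns in $S\res\Lambda_n$ extend $v$.
\end{lemma}

\begin{proof}
Let $N(g)$ be the number of words of $S$ of length $g$, and let $N_0(g)$
be the number of those not containing $v$. By entropy-minimality and Lemma
\ref{lem:entropy}(3), $N_0$ grows at an exponential rate smaller than $h$.
Hence
\[
Z:=\sum_{g\ge0}2^{-hg}\sqrt{N(g)N_0(g)}<\infty .
\]
Let $M$ be the number of patterns of $S$ on $[-n,n)$ that extend $v$. It
suffices to prove $M\ge Z^{-2}2^{2hn}$, since removing one site costs at
most a factor $|\Sigma|$.

For each word of $S$ on $[0,T)$, fix an extension $\omega\in S$. Call $x$
a \emph{hit} if $\sigma^x\omega\res\Lambda_l=v$. Put $x_0=0$, and let
$x_j$ be the least hit in $[x_{j-1}+n,T)$ for as long as there is one. Let
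$x_J$ be the last point so defined. Put
\[
g_j:=x_j-x_{j-1}-n,\quad g_*:=\max(0,T-x_J-n),\quad
I_j:=[x_j-n,x_j+n).
\]
The interval $[x_{j-1},x_j)$ splits in two ways. It is the right half of
$I_{j-1}$ followed by a stretch of length $g_j$ without hits. It is also
an unrestricted stretch of length $g_j$ followed by the left half of
$I_j$.

Fix $T$ and $g_1,\dots,g_J$. The word is determined by the patterns on the
$I_j$ with $j$ even, on the stretches of $[0,x_J)$ that these leave
uncovered, and on $[x_J,T)$. The same is true with $j$ odd. This gives two
upper bounds for the number of words. In their product, each $j\ge1$
contributes $MN(g_j)N_0(g_j)$, the interval $I_0$ contributes
$|\Sigma|^{2n}$, and $[x_J,T)$ contributes $(|\Sigma|^nN_0(g_*))^2$.
Taking the geometric mean, the number of words is at most
\[
|\Sigma|^{2n}N_0(g_*)\prod_{j=1}^J\sqrt{MN(g_j)N_0(g_j)} .
\]
We have $T\ge g_*+\sum_j(n+g_j)$, and each $(g_1,\dots,g_J,g_*)$ arises
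from at most $n$ values of $T$. Using also $N_0\le N$, we obtain
\[
\sum_{T\ge1}2^{-hT}N(T)
\le n|\Sigma|^{2n}Z\sum_{J\ge0}\bigl(2^{-hn}\sqrt M\,Z\bigr)^J .
\]
The left side diverges by Lemma \ref{lem:entropy}(1). So
$2^{-hn}\sqrt M\,Z\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}(2)]
If $h(S)=0$, every point works by \eqref{eq:kraft}. Otherwise, Zorn's
lemma and Lemma \ref{lem:entropy}(2) let us replace $S$ by an
entropy-minimal subshift with the same entropy $h$. Given
$v\in S\res\Lambda_l$, let $K_n$ be the largest complexity of an extension
of $v$ in $S\res\Lambda_n$. Lemma \ref{lem:centre} and \eqref{eq:kraft}
give $\sum_{n\ge l}c_v2^{h|\Lambda_n|-K_n}\le1$. Hence
$K_n-h|\Lambda_n|\to\infty$. We can therefore choose $l_1<l_2<\cdots$ in
$\mathcal N$ and patterns $v_j\in S\res\Lambda_{l_j}$, each extending the
previous one, with $\K(v_j)\ge h|\Lambda_{l_j}|+j$. Their union is the
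required point.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}(3)]
For periodic $a:\Z\to\{0,1\}$, let $S(a)$ be the set of binary sequences
lying below a translate of $a$. It is a subshift of entropy $\bar a$.

Put $f(t)=\cos2\pi t+\cos4\pi t$ and $c=\cos2\pi t$. The integrals of $f$
over the intervals centred at $t$ of lengths $1/3$ and $4/3$ are
\[
\frac{\sqrt3}{2\pi}\Bigl(c^2+c-\frac12\Bigr)\quad\text{and}\quad
\frac{\sqrt3}{2\pi}\Bigl(c^2-c-\frac12\Bigr).
\]
The smaller is at most $-\sqrt3/(4\pi)$. So for every $t$, the average of
$f$ over one of the two intervals is less than $-1/10$.

Let $\bar a\ge1/2$ and $0<\delta\le1/4$. Form $a'=a^\tau$ as in
\eqref{eq:thin}, with $\tau=1-2\delta+\delta f$ and $L=6n$. Take $q$, and
then $n$, large. Lemma \ref{lem:thin}(1) gives
$\overline{a'}\ge\bar a-3\delta$. It also shows that, for every $y$, the
average of $a'$ over $y+\Lambda_n$ or over $y+\Lambda_{4n}$ is at most
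$\overline{a'}-\delta/25$. The function $\lfloor q\tau\rfloor$ has
finitely many discontinuities per period. So, with $a,q,\delta$ fixed, the
restriction of $a'$ to either interval can be described with $O(\log n)$
bits. Listing the free bits after it, we see that for every
$\omega\in S(a')$ some $n'\in\{n,4n\}$ satisfies
\[
\K(\omega\res\Lambda_{n'})
\le(\overline{a'}-\delta/25)|\Lambda_{n'}|+O(\log n)
\le(\overline{a'}-\delta/50-\rho(n'))|\Lambda_{n'}|,
\]
provided that $n$ is large.

Start from $a_0\equiv1$ and repeat this step with $\delta_k=1000^{-k}$,
obtaining $a_k$ and increasing $n_k$. By Lemma \ref{lem:entropy}(2),
$S=\bigcap_kS(a_k)$ has entropy $\lim_k\bar a_k>1/2$. Finally,
$\bar a_k-h(S)\le3\sum_{j>k}\delta_j\le\delta_k/50$.
\end{proof}

\subsection{Computable entropy}

A standard covering argument shows that a shift of finite type as in
Theorem \ref{thm:main}(2) must have noncomputable entropy.

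\begin{theorem}\label{thm:comp}
Let $S$ be a $\Z^d$ shift of finite type whose entropy $h$ is a computable
real number. There is a computable rate $\rho$ such that, for every
measure of maximal entropy $\mu$ and $\mu$-a.e.\ $\omega$,
\[
\bigl|\K(\omega\res\Lambda_n)-h|\Lambda_n|\bigr|\le\rho(n)|\Lambda_n|
\qquad\text{for all large }n.
\]
\end{theorem}

\begin{proof}
Implied constants depend only on $S$. Let $j\in\N$ and $\epsilon=4^{-j}$.
By Lemma \ref{lem:entropy}(3), we can compute $l$ such that the locally
admissible patterns on $\Lambda_l$ can be numbered with fewer than
$(h+\epsilon)|\Lambda_l|$ bits. We then compute $R_j>R_{j-1}$ such that
$l+\log(n+2)\le\epsilon n$ for all $n\ge R_j$. Tile $\Z^d$ by a grid of
translates of $\Lambda_l$. Coding the tiles that meet $\Lambda_n$ gives
$\K(\omega\res\Lambda_n)\le(h+O(\epsilon))|\Lambda_n|$ for all
$\omega\in S$ and $n\ge R_j$.

For $R>R_j$, let $E$ be the set of $\omega$ with
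$\K(\omega\res\Lambda_n)\le(h-2^{-j})|\Lambda_n|$ for some $n\in[R_j,R]$.
Let $T$ be large. Each $x\in\Lambda_{T-R}$ with $\sigma^x\omega\in E$ is
the centre of such a cube. By the Vitali covering lemma, these cubes have
a disjoint subfamily whose total volume $V(\omega)$ is at least $3^{-d}$
times the number of these $x$.

We code $\omega\res\Lambda_T$ in three parts. First we give the centres
and sizes of the chosen cubes. There are at most $|\Lambda_T|/R_j$
centres, and a size $n$ costs $O(\log n)$ bits, so this takes
$O(\epsilon)|\Lambda_T|$ bits. Next we give a shortest program for each
chosen cube. Last we code the tiles that meet $\Lambda_T$ and lie in no
chosen cube. Their volume is at most
$|\Lambda_T|-V+O(\epsilon)|\Lambda_T|$. This prefix code has length at
most $(h+O(\epsilon))|\Lambda_T|-2^{-j}V$. Its expected length is at least
the Shannon entropy of $\omega\res\Lambda_T$, which is at least
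$h|\Lambda_T|$. Letting $T\to\infty$ gives $\mu(E)=O(2^{-j})$, uniformly
in $R$.

Let $R\to\infty$ and apply the Borel--Cantelli lemma. The claim follows
with $\rho(n)$ equal to a fixed integer multiple of $2^{-j}$ for
$R_j\le n<R_{j+1}$, and constant for $n\le R_1$.
\end{proof}

\section{Vanishing of the critical Hausdorff measure}

Give $\Sigma^G$ the metric in which two distinct points are at distance
$2^{-|\Lambda_n|}$, where $\Lambda_n$ is the largest cube on which they
agree and $\Lambda_0=\emptyset$. Simpson \cite[Theorem 4.2]{Si} proved
that every subshift $S$ has Hausdorff dimension $h(S)$. For $G=\Z_+$,
\eqref{eq:furst} shows that its Hausdorff measure in that dimension is
positive. Our examples show that this stronger statement fails for every
other $G$, even for larger gauge functions.

Call $\vartheta:(0,1)\to[1,\infty)$ \emph{slow} if, for each $\epsilon>0$,
the function $t^\epsilon\vartheta(t)$ is nondecreasing near $0$.

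\begin{theorem}[Zero critical measure]
Let $\vartheta$ be slow.
\begin{enumerate}
\item If $G=\Z^d$ with $d\ge1$, or $G=\Z^d_+$ with $d\ge2$, there is a
subshift $S$ with $h(S)>0$ whose Hausdorff measure for the gauge
$t^{h(S)}\vartheta(t)$ is zero.
\item If $G=\Z^d$ with $d\ge2$, the shift of finite type of Theorem
\ref{thm:main}(2) has this property whenever
$|\Lambda_n|^{-1}\log\vartheta(2^{-|\Lambda_n|})$ is bounded by a
computable rate. This includes $\vartheta\equiv1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\vartheta$ is slow, there is a rate $\rho$ with
$\vartheta(2^{-|\Lambda_n|})\le2^{\rho(n)|\Lambda_n|}$. In case (2), take
$\rho$ to be a computable rate. Let $S$ be given by Theorem \ref{thm:main}
or Theorem \ref{thm:one}(3). For every $R$, the set $S$ is covered by the
cylinders of the patterns $s\in\Sigma^{\Lambda_n}$ with $n\ge R$ and
$\K(s)\le(h(S)-\rho(n))|\Lambda_n|$. Such a cylinder has diameter at most
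$2^{-|\Lambda_n|}$. For large $R$, the gauge of its diameter is therefore
at most
\[
2^{-(h(S)-\rho(n))|\Lambda_n|}\le2^{-\K(s)} .
\]
The sum over the cover is bounded by a tail of the convergent series
\eqref{eq:kraft}, and so tends to zero as $R\to\infty$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Al} A. Alpeev, Kolmogorov complexity and entropy of amenable
group actions, arXiv:1809.01634.
\bibitem{AS} N. Aubrun and M. Sablik, Simulation of effective subshifts by
two-dimensional subshifts of finite type, Acta Appl. Math. 126 (2013).
\bibitem{BBDT} S. Barbieri, R. Bissacot, G. Dalle Vedove and P. Thieullen,
Zero-temperature chaos in bidimensional models with finite-range
potentials, Adv. Math. 457 (2024).
\bibitem{Br} A. A. Brudno, Entropy and the complexity of the trajectories
of a dynamical system, Trans. Moscow Math. Soc. (1983), no. 2.
\bibitem{CS} E. M. Coven and J. Sm\'ital, Entropy-minimality, Acta Math.
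Univ. Comenian. 62 (1993).
\bibitem{CD} C. Cuny and Y. Derriennic, On the convergence of bilateral
ergodic averages, arXiv:2003.08280.
\bibitem{De} M. Dehn, \"Uber Zerlegung von Rechtecken in Rechtecke, Math.
Ann. 57 (1903).
\bibitem{DRS} B. Durand, A. Romashchenko and A. Shen, Fixed-point tile
sets and their applications, J. Comput. System Sci. 78 (2012).
\bibitem{FT} T. Fuda and M. Tonozaki, Brudno's theorem for $\Z^d$ (or
$\Z^d_+$) subshifts, arXiv:1508.05506.
\bibitem{Fu} H. Furstenberg, Disjointness in ergodic theory, minimal sets,
and a problem in Diophantine approximation, Math. Systems Theory 1 (1967).
\bibitem{Ho} M. Hochman, On the dynamics and recursive properties of
multidimensional symbolic systems, Invent. Math. 176 (2009).
\bibitem{HM} M. Hochman and T. Meyerovitch, A characterization of the
entropies of multidimensional shifts of finite type, Ann. of Math. 171
(2010).
\bibitem{Kr} U. Krengel, On the speed of convergence in the ergodic
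theorem, Monatsh. Math. 86 (1978).
\bibitem{LV} M. Li and P. Vit\'anyi, \emph{An Introduction to Kolmogorov
Complexity and Its Applications}, 3rd ed., Springer, 2008.
\bibitem{Ry} V. V. Ryzhikov, Slow convergence of Birkhoff ergodic
averages, arXiv:2507.16740.
\bibitem{Sh} P. C. Shields, Universal redundancy rates do not exist, IEEE
Trans. Inform. Theory 39 (1993).
\bibitem{Si} S. G. Simpson, Symbolic dynamics: entropy = dimension =
complexity, Theory Comput. Syst. 56 (2015), 527--543.
\bibitem{Sp} E. Specker, Nicht konstruktiv beweisbare S\"atze der
Analysis, J. Symbolic Logic 14 (1949).
\end{thebibliography}
\end{document}
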